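# Which Relaxation Curves Can Chains of Forward–Backward Diffusion Steps Produce?

Claude

*Autonomous unpublished manuscript*

## Abstract

U-turn chains repeatedly corrupt a sample and denoise it. The decay of feature correlations along them has been used to infer the geometry of text and images. We ask which decay curves are possible at all, for an exact denoiser and a chain in equilibrium.

For masking and for Gaussian noise, we prove a monotonicity law that holds for all data. It implies that one large U-turn decorrelates every feature at least as much as a geometric number of small ones with the same mean total noise. We then show that this law is the only constraint. On any finite grid of magnitudes and times, every family of curves compatible with it is approximated by linear features of sufficiently high-dimensional data, under either kind of noise.

A second law applies when small U-turns mix rapidly (for masking, also with any one token held fixed). Beyond an explicit magnitude, it forces features with less linear content to have shorter integrated correlation times. This magnitude is optimal for Gaussian noise. Finally, an exchangeable sequence of $d$ bits that mixes in $O(d\log d)$ minimal U-turns shows an inversion of relaxation order at 80% masking, the value reported for natural language.

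## 1 Introduction

One way to learn about a high-dimensional distribution is to run a Markov chain on it and watch which properties of the sample are forgotten first. Diffusion models supply a natural family of such chains. A *U-turn* corrupts a sample and then denoises it, and the amount of corruption sets the size of the move [2, 3].

Kang et al. [1] iterate this move. For each layer of a representation and each U-turn magnitude, they record how the correlation with the initial sample decays. We call such a collection of curves a *relaxation diagram*. They study the Random Hierarchy Model, text and images, and find that deep layers can be the slowest under small U-turns, that larger U-turns accelerate relaxation, and that the order of the layers eventually inverts. For text the inversion lies near masking fraction $0.8$. Comparison with the hierarchical model leads them to place natural language in a non-ergodic phase.

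To interpret a diagram, one needs to know what else it could have looked like. Some of its properties may be forced on every distribution. Others may be reproducible without the structure they seem to reveal. We therefore ask: **which relaxation diagrams are produced by some data distribution?**

We answer this question for exact denoisers and chains started in equilibrium, and obtain three results.

(i) At a fixed noise budget, larger U-turns decorrelate every feature at least as well as smaller ones (Theorem 1). In particular, the spectral gap of the $k$-mask chain divided by $k$ never decreases.

(ii) On finite grids, and up to arbitrarily small error, this law characterizes the possible diagrams. Masking and Gaussian noise allow the same ones (Theorem 2).

(iii) Given a bound on the relaxation time of small U-turns, a second law limits how late an inversion can occur between features of different linear content (Theorem 3 and Corollary 2). For masking, the bound must also hold with one token fixed.

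We then apply these results to token sequences and to images, where we also construct the data needed for (ii).

### 1.1 Additional related works

**Comparing noise levels.** The Gaussian U-turn chain is the proximal sampler. Its spectral gap is at least $\theta/(\theta+C_P)$, where $\theta$ is the noise variance and $C_P$ is the Poincaré constant [4, 5, 6]. Qin [7, Prop. 33] shows that its Dirichlet form increases with $\theta$, without a rate.

For masking, Lee [8] proves that resampling $k$ coordinates is $\Omega(k)$ times faster than resampling one. He also proves an entropy version, which we do not address. His argument, like ours, separates the fluctuations of the data from those of the noise. Theorem 1 compares any two magnitudes, holds feature by feature, and has exact constants. We know of no earlier converse like Theorem 2.

**Tools.** Variational formulas for autocorrelation times are classical [9], and Proposition 1 is related to the optimal-bias bound of estimation theory [10]. The noise estimates in Proposition 2 are standard facts about maximal correlation (see, e.g., [11]). Theorem 3 applies a Poincaré inequality to a gradient whose mean has been removed, a device used in [12]. Our constructions use wiretap codes [13] and the transition of the random energy model [14]. Polynomial eigenfunctions of urn chains are studied in [15].

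## 2 General Formalism

### 2.1 U-turns and their magnitude

Let $x\sim P$ be either a sequence of $d$ tokens from a finite alphabet or a vector in $\mathbb R^d$ with finite second moment. We assume that $P$ is not a point mass. We consider three forward processes $y_\theta$, each indexed by a *magnitude* $\theta>0$.

- **Gaussian noise.** Here $y_\theta=x+B_\theta$, where $B$ is a standard Brownian motion. A variance-preserving schedule corresponds to $\theta=(1-\bar\alpha_t)/\bar\alpha_t$.
- **Independent masking.** Each token is masked with probability $\rho$, and $\theta=\rho/(1-\rho)$.
- **$k$-masking.** A uniform set of $k$ tokens is masked, with $1\le k<d$, and $\theta=k/(d-k)$.

Masks are nested as $\theta$ grows, so $x\to y_\theta\to y_{\theta'}$ is a Markov chain whenever $\theta<\theta'$.

A U-turn draws $y_\theta$ given $x$ and then draws $x'$ from the exact posterior. Write $K_\theta g=\mathbb E[g(y_\theta)\mid x]$. The transition operator is $U_\theta=K_\theta K_\theta^*$, so $0\preceq U_\theta\preceq I$ on $L^2(P)$.

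The *minimal* U-turn $U_{\min}$ masks one token. We set $\mathcal L=d(I-U_{\min})$, so that $e^{-t\mathcal L}$ runs the minimal chain for $t$ sweeps in Poisson time. Under independent masking, $U_\theta=I-\theta\mathcal L+O(\theta^2)$ as $\theta\to0$.

### 2.2 Observables

A *feature* is a centered function $F\in L^2(P)$. Its correlation curve and its *relaxation cost* are

$$
C_F(n,\theta)=\langle F,U_\theta^nF\rangle,\qquad a_F(\theta)=\theta\sum_{n\ge1}C_F(n,\theta)\in[0,\infty].
$$

Thus $a_F$ is the integrated correlation time, measured in total noise. Up to an additive baseline, the mean overlaps and cosine similarities of [1] are sums of curves $C_F$ over the coordinates of a normalized representation.

The relaxation time is $\tau(\theta)=1/(1-\|U_\theta\|)$, where the norm is taken on features. We write $\tau_k$ for $k$-masking. The largest cost is

$$
a_*(\theta)=\sup_{\|F\|=1}a_F(\theta)=\theta\,(\tau(\theta)-1).
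$$

To compare magnitudes at a common *budget* $b>0$, define

$$
\Gamma_b(\theta)=\theta U_\theta\,[\theta U_\theta+b(I-U_\theta)]^{-1}.
$$

For $b\ge\theta$, expanding the inverse gives $\Gamma_b(\theta)=\mathbb E[U_\theta^T]$, where $T$ is geometric on $\{1,2,\dots\}$ with mean $b/\theta$. This operator runs the chain until it has spent total noise $b$ on average.

### 2.3 A variational formula

For a square-integrable function $g$ of $y_\theta$, put $Q_\theta(g)=\theta^{-1}\,\mathbb E\operatorname{Var}(g(y_\theta)\mid x)$.

**Proposition 1.** For every feature $F$,

$$
\langle F,\Gamma_b(\theta)F\rangle=\sup_g\big\{2\langle F,K_\theta g\rangle-\|K_\theta g\|^2-b\,Q_\theta(g)\big\},\tag{1}
$$

$$
a_F(\theta)=\sup_g\big\{2\langle F,K_\theta g\rangle-Q_\theta(g)\big\}.\tag{2}
$$

**Proof.** Write $K=K_\theta$. Since $\theta Q_\theta(g)=\|g\|^2-\|Kg\|^2$, the quadratic part of (1) is $\langle g,Dg\rangle$, where $D=K^*K+(b/\theta)(I-K^*K)$. This operator is positive and has a bounded inverse. The supremum is therefore $\langle F,KD^{-1}K^*F\rangle$, and $KD^{-1}K^*=\Gamma_b(\theta)$.

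For (2), multiply (1) by $b$, replace $g$ by $g/b$, and let $b\to\infty$. The right side increases to that of (2). The left side equals $\theta\sum_{n\ge1}(1-\theta/b)^{n-1}C_F(n,\theta)$, which increases to $a_F(\theta)$. $\square$

### 2.4 Transporting test functions between magnitudes

**Proposition 2.** Let $\theta<\theta'$, let $g$ be a square-integrable function of $y_{\theta'}$, and set $g_\theta=\mathbb E[g(y_{\theta'})\mid y_\theta]$. For each of the three forward processes,

$$
K_\theta g_\theta=K_{\theta'}g,\qquad Q_\theta(g_\theta)\le Q_{\theta'}(g).
$$

**Proof.** The identity is the Markov property. The inequality for $k$-masking is proved in App. A. For the other two processes we expand in the noise.

- For Gaussian noise, let $\eta=y_\theta-x$ and $H_\alpha(\theta)=\prod_i\theta^{\alpha_i/2}\mathrm{He}_{\alpha_i}(\eta_i/\sqrt\theta)/\sqrt{\alpha_i!}$, with $\alpha\in\mathbb N^d$ and $\mathrm{He}$ the Hermite polynomials.
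- For independent masking, let $\eta_i=\mathbf 1\{i\text{ visible}\}/(1-\rho)-1$ and $H_\alpha(\theta)=\prod_i\eta_i^{\alpha_i}$, with $\alpha\in\{0,1\}^d$.

Given $x$, the $H_\alpha(\theta)$ form a complete orthogonal system with $\mathbb EH_\alpha(\theta)^2=\theta^{|\alpha|}$. Each of them is a martingale in $\theta$. Hence, if $g=\sum_\alpha c_\alpha(x)H_\alpha(\theta')$, then $g_\theta=\sum_\alpha c_\alpha(x)H_\alpha(\theta)$ with the same coefficients. It follows that

$$
K_\theta g_\theta=c_0,\qquad Q_\theta(g_\theta)=\sum_{p\ge1}w_p\,\theta^{p-1},\qquad w_p=\sum_{|\alpha|=p}\mathbb E\,c_\alpha^2 .\tag{3}
$$

The series is nondecreasing in $\theta$. $\square$

## 3 Laws of relaxation

### 3.1 One large U-turn is at least as good as many small ones

**Theorem 1 (first law).** For any $P$, any of the three forward processes, any $b>0$ and any $\theta<\theta'$,

$$
\Gamma_b(\theta')\preceq\Gamma_b(\theta).
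$$

Moreover:

1. For every feature, $C_F(1,\theta')\le\mathbb E\,C_F(T,\theta)$, where $T$ is geometric with mean $\theta'/\theta$.
2. Each cost $a_F(\theta)$ is nonincreasing in $\theta$, and so is $a_*(\theta)$.
3. For $k<k'<d$,
$$
\tau_{k'}-1\le\frac{k(d-k')}{k'(d-k)}\,(\tau_k-1),\qquad k'\tau_{k'}\le k\tau_k .
$$

**Proof.** By Proposition 2, replacing a test function $g$ at magnitude $\theta'$ by $g_\theta$ does not lower the objective in (1) or in (2). This proves the operator inequality and item 2. Item 1 is the case $b=\theta'$, because $\Gamma_{\theta'}(\theta')=U_{\theta'}$.

The first inequality of item 3 restates the monotonicity of $a_*$. For the second, a nonconstant feature that depends on one token has $C_F(1,\theta)\ge(1-k/d)\|F\|^2$. Thus $\tau_k\ge d/k$, which means $a_*\ge1$. Now $k\tau_k=d+(d-k)(a_*-1)$, and both factors in the last term are nonnegative and nonincreasing in $k$. $\square$

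The random number of steps in item 1 is necessary. For $x\sim\mathcal N(0,1)$ and $F=x$, one U-turn of magnitude $n\theta$ leaves correlation $(1+n\theta)^{-1}$. Exactly $n$ U-turns of magnitude $\theta$ leave $(1+\theta)^{-n}$, which is smaller for $n\ge2$. Section 4 gives data for which the first inequality of item 3 is an equality for all $k<k'$.

The law also bears on steering. To sample $P_H\propto Pe^{-H}$, Kang et al. accept a U-turn with probability $\min(1,e^{H(x)-H(x')})$, and they point to a trade-off between small and large moves. Let $\tau_k^H$ be the inverse spectral gap of this chain under $k$-masking.

**Corollary 1.** If $H$ is $\beta$-Lipschitz for the Hamming distance on the support of $P$, then $k'\tau^H_{k'}\le e^{\beta k'}\,k\tau^H_k$ for all $k\le k'<d$.

The proof is in App. B. Measured in masked tokens per relaxation time, going below $\lfloor1/\beta\rfloor$ masks can gain at most a factor $e$.

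### 3.2 No other law constrains the diagram

Fix magnitudes $0<\theta_1<\dots<\theta_q$, a finite set of step counts $n\ge0$, and a finite set of times $t>0$. The *diagram* of features $F_1,\dots,F_r$ is the finite array

$$
\langle F_\ell,U_{\theta_j}^nF_{\ell'}\rangle,\qquad\langle F_\ell,e^{-t\mathcal L}F_{\ell'}\rangle .
$$

The second family of entries is present only for token data.

Call an array *admissible* if, for some $N$, there are symmetric $N\times N$ matrices and vectors

$$
A_0\succeq A_1\succeq\dots\succeq A_q\succ0,\qquad u_1,\dots,u_r\in\mathbb R^N,
$$

such that its entries are

$$
u_\ell^\top M_j^n\,u_{\ell'},\qquad u_\ell^\top e^{-tA_0^{-1}}u_{\ell'},\qquad\text{where }M_j=A_j(A_j+\theta_jI)^{-1}.
$$

The matrix $M_j$ describes a Gaussian U-turn acting on whitened Gaussian data of covariance $A_j$. An admissible array thus looks like Gaussian data whose covariance is allowed to shrink as the noise grows.

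**Theorem 2 (characterization).** Under independent masking, the set of all diagrams, over all dimensions, distributions and features, has the same closure as the set of admissible arrays. The same holds under Gaussian noise, with the entries involving $t$ omitted. These closures are unchanged if the features are required to be linear in $x$ and, for masking, the tokens are required to be binary.

The main step is the following statement, proved in Section 4 for masking and in Section 5 for Gaussian noise. Operators act on vector-valued features coordinate by coordinate.

**Proposition 3.** Given $A_0\succeq\dots\succeq A_q\succ0$, there is a sequence of distributions on binary sequences, with centered linear features $Z=(Z_1,\dots,Z_N)$, along which

$$
\mathbb EZZ^\top\to I,\qquad\|U_{\theta_j}Z-M_jZ\|_2\to0,\qquad\|e^{-t\mathcal L}Z-e^{-tA_0^{-1}}Z\|_2\to0
$$

for every $j\ge1$ and $t>0$. Under Gaussian noise, the first two limits hold along a sequence of distributions on real vectors, again with centered linear features.

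**Proof of Theorem 2.** Given an admissible array, apply Proposition 3 and set $F_\ell=u_\ell^\top Z$. Since $U_{\theta_j}$ and $M_j$ are contractions,

$$
\|U_{\theta_j}^nZ-M_j^nZ\|_2\le n\,\|U_{\theta_j}Z-M_jZ\|_2 .
$$

So the diagrams converge to the array.

Conversely, take any distribution and features. On the space of features, let $G_j=\Gamma_1(\theta_j)$ for $j\ge1$. For masking, let $G_0=\lim_{\theta\to0}\Gamma_1(\theta)=(I+\mathcal L)^{-1}$. For Gaussian noise, let $G_0=I$. Theorem 1 gives $I\succeq G_0\succeq\dots\succeq G_q\succeq0$.

The operators $U_{\theta_j}$ and $e^{-t\mathcal L}$ are obtained by applying to $G_j$ and $G_0$, respectively, the functions

$$
z\mapsto\frac{z}{z+\theta_j(1-z)},\qquad z\mapsto e^{-t(1-z)/z}.
$$

Both are continuous on $[0,1]$.

Choose finite-rank orthogonal projections $E$ that converge strongly to $I$ and whose ranges contain the $F_\ell$. Put $G_j'=\delta I+(1-2\delta)EG_jE$, with $\delta\downarrow0$. Then $G_j'\to G_j$ strongly, so every continuous function of $G'_j$ converges strongly as well.

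On the range of $E$, the matrices $A_j=(I-G_j')^{-1}-I$ are positive definite and decreasing in $j$. The two functions above send $G_j'$ to $M_j$ and $G_0'$ to $e^{-tA_0^{-1}}$. With $u_\ell=F_\ell$, these admissible arrays converge to the diagram. $\square$

Theorem 2 has three consequences for reading diagrams.

- **Masking and Gaussian noise allow the same curves**, once $\rho/(1-\rho)$ is identified with the noise variance.
- **The order of the layers is unconstrained.** With diagonal $A_j$, one can prescribe a different ordering at each magnitude on the grid, using only linear features.
- **Large U-turns constrain minimal ones in only one direction.** The matrix $A_0$ is free, subject to $A_0\succeq A_1$. The same curves at $\theta_1,\dots,\theta_q$ are compatible with features that relax in about $\|A_1\|$ sweeps, and with features that barely move for any prescribed number of sweeps.

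### 3.3 Rapid mixing forces the ordering to invert

More can be said if the whole chain is known to relax quickly. Define the *linear content* of a feature by

$$
\Lambda_F=\sum_i\big(\mathbb E[Fx_i]\big)^2\quad\text{(Gaussian noise)},\qquad\Lambda_F=\sum_i\mathbb E\big(\mathbb E[F\mid x_i]\big)^2\quad\text{(masking)}.
$$

A *pinned law* is $P$ conditioned on the value of one token. Pinned laws that are point masses impose no condition below.

**Theorem 3 (second law).** Under Gaussian noise or independent masking, $a_F(\theta)\ge\Lambda_F$ for all $\theta$. Let $\theta<\theta'$ and $\chi<\infty$. Suppose that $a_*(\theta)\le\chi$ holds for $P$ in the Gaussian case, or for every pinned law in the masking case. Then every feature satisfies

$$
(2\chi+\theta')\,\big(a_F(\theta')-\Lambda_F\big)\le(2\chi+\theta)\,\big(a_F(\theta)-\Lambda_F\big).
$$

**Proof.** We use the expansion (3), with $e_i$ the $i$-th unit multi-index.

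*Removing the linear part.* For Gaussian noise, call $\sum_ih_i(x_i+\eta_i)$ a *linear* test function, where the $h_i$ are constants. For masking, call $\sum_ih_i(x_i)(1+\eta_i)$ linear, where the $h_i$ are arbitrary functions of one token. Both depend only on $y_\theta$. Their coefficients are $c_{e_i}=h_i$, with none of higher degree.

Call $g$ *reduced* if, for all $i$, it satisfies $\mathbb Ec_{e_i}=0$ in the Gaussian case or $\mathbb E[c_{e_i}\mid x_i]=0$ in the masking case. Every $g$ is the sum of a linear and a reduced function, and these are orthogonal for $Q_\theta$. The supremum of (2) over linear functions is $\Lambda_F$. Hence, at every magnitude,

$$
a_F(\theta)-\Lambda_F=\sup_{g\text{ reduced}}\big\{2\langle F,c_0\rangle-Q_\theta(g)\big\}\ge0.\tag{4}
$$

*Applying the gap to a derivative.* For any square-integrable function $u$ of $y_\theta$,

$$
\operatorname{Var}(K_\theta u)\le\|U_\theta\|\operatorname{Var}(u)=\|U_\theta\|\big(\operatorname{Var}(K_\theta u)+\theta Q_\theta(u)\big).
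$$

When $a_*(\theta)$ is finite, this rearranges to

$$
\operatorname{Var}(K_\theta u)\le a_*(\theta)\,Q_\theta(u).\tag{5}
$$

Let $g$ be reduced at magnitude $\theta'$. Then $g_\theta$ is reduced too, since it has the same coefficients. Define

$$
u_i=\sum_{\alpha:\,\alpha_i\ge1}\sqrt{\alpha_i}\,c_\alpha(x)H_{\alpha-e_i}(\theta).
$$

The series converges in $L^2$ because $\theta<\theta'$, and $\mathbb E[u_i\mid x]=c_{e_i}$.

For Gaussian noise, $u_i$ is the $i$-th partial derivative of the smooth function $g_\theta$. It is thus a function of $y_\theta$, and we apply (5) to it.

For masking, $u_i$ equals $1-\rho$ times the change in $g_\theta$ when token $i$ is revealed rather than masked. It depends only on $x_i$ and on the other coordinates of $y_\theta$. We apply (5) under $P(\cdot\mid x_i)$ and average over $x_i$.

Since $g$ is reduced, both cases give $\mathbb Ec_{e_i}^2\le\chi\,\theta^{-1}\mathbb E\operatorname{Var}(u_i\mid x)$. Summing over $i$ yields

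$$
w_1\le\chi\sum_{p\ge2}p\,w_p\,\theta^{p-2}.
$$

*Comparing the magnitudes.* Write $Q(z)=\sum_{p\ge1}w_pz^{p-1}$. For $p\ge2$ we have $\chi p+\theta\le(2\chi+\theta)(p-1)$, so

$$
Q(\theta)\le\sum_{p\ge2}(\chi p+\theta)\,w_p\,\theta^{p-2}\le(2\chi+\theta)\,Q'(\theta).
$$

By convexity,

$$
Q(\theta')\ge Q(\theta)+(\theta'-\theta)Q'(\theta)\ge\gamma\,Q(\theta),\qquad\gamma=\frac{2\chi+\theta'}{2\chi+\theta}.
$$

Insert this in (4) at magnitude $\theta'$. Multiplying the quadratic term by $\gamma$ divides the supremum by $\gamma$, which proves the claim. $\square$

**Corollary 2 (forced inversion).** For Gaussian noise, suppose that $P$ has Poincaré constant at most $\chi$. For independent masking, suppose that minimal U-turns have $\tau_1\le\chi d$ under $P$ and under every pinned law. Then every feature of unit variance satisfies

$$
\Lambda_F\le a_F(\theta)\le\Lambda_F+\frac{2\chi^2}{2\chi+\theta}.\tag{6}
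$$

In particular, if $F$ and $G$ have unit variance and $\Delta=\Lambda_G-\Lambda_F>0$, then

$$
a_F(\theta)<a_G(\theta)\qquad\text{for all }\theta>\frac{2\chi^2}{\Delta}-2\chi.\tag{7}
$$

**Proof.** For Gaussian noise, [5, Thm. 1.1] states that $\|U_\theta\|\le(1+\theta/C_P)^{-1}$, which gives $a_*\le\chi$ at every magnitude. For masking, $a_*(\theta)\to\tau_1/d$ as $\theta\to0$. Theorem 1 then gives $a_*\le\chi$ at every magnitude, for $P$ and for the pinned laws.

Apply Theorem 3, bound the cost at the smaller magnitude by $\chi$, and send that magnitude to zero. This proves (6), and (7) follows. $\square$

An inversion therefore needs no hierarchy. It occurs whenever a feature that is slower at small noise has less linear content, provided that small U-turns mix. A late inversion does force $\chi$ to be large, but the lower bound grows only like $\sqrt{\Delta\theta/2}$.

## 4 U-turn chain on token sequences

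We first prove Proposition 3 for masking, and then examine what the inversion observed in text implies.

**Setup.** The idea is to store several linear measurements of $Z$ and to make each one unreadable beyond a chosen masking level.

Put $A_{q+1}=0$ and $W_i=(A_i-A_{i+1})^{1/2}$ for $0\le i\le q$. Stack these matrices into a $B\times N$ matrix $W$, where $B=(q+1)N$. The rows coming from $W_i$ form *group* $i$. If $\Pi_j$ is the diagonal projection onto groups $i\ge j$, then

$$
W^\top\Pi_jW=A_j.\tag{8}
$$

Fix $\delta>0$, and put $\Sigma=WW^\top+\delta I$ and $J=I-\Sigma^{-1}$. For each row $\mu$, take a block of $s$ spins $\sigma_{\mu,p}\in\{\pm1\}$, with magnetization $m_\mu=s^{-1/2}\sum_p\sigma_{\mu,p}$. Give the spins the law proportional to $\exp(m^\top Jm/2)$.

The sequence $x$ contains the spins of group $q$ unaltered. Every group $i<q$ is encrypted as follows. Let $\rho_j=\theta_j/(1+\theta_j)$ and $\rho_0=0$, and choose

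$$
1-\rho_{i+1}<\kappa_i<1-\rho_i .
$$

Draw an independent uniform *seed* $\omega_i\in\mathbb F_2^{\lfloor\kappa_is^2\rfloor}$. Its first $Ns$ bits form the *key*. The sequence contains the $Ns$ spins of the group, each flipped when its key bit is $1$. It also contains the $s^2$ *code bits* $R_i\omega_i$, written as signs, where $R_i$ is a fixed binary matrix.

Call a mask *good at level $j$* if it satisfies two conditions:

- For $j\le i<q$, the visible rows of $R_i$ have full column rank.
- For $i<j$, the visible rows of $R_i$ are linearly independent after the key columns are deleted.

In the first case the seed can be recovered. In the second, the visible code bits are uniform and independent of the key, so the group reveals nothing about the spins. Call a spin *readable* if it is unmasked and lies in a group $i\ge j$. Under a good mask, the posterior of $\sigma$ is its conditional law given the readable spins.

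A uniform $u\times u'$ binary matrix fails to have full rank with probability at most $2^{-|u-u'|}$. At level $j$ the visible fraction of code bits concentrates at $1-\rho_j$, so the relevant dimensions differ by order $s^2$. By averaging over random matrices and taking a union bound, we can fix the $R_i$ so that, as $s\to\infty$:

- at each level, the mask is good with probability tending to one;
- each $R_i$ keeps full column rank when any one row is deleted.

**Observables.** Let $m_{(q)}$ be the part of $m$ in group $q$. Our features are $Z=W_q^{-1}m_{(q)}$. They are linear in $x$, and they are centered by spin-flip symmetry.

**Proof of Proposition 3 for masking.** We let $s\to\infty$ at fixed $\delta$, and then let $\delta\to0$. Error terms are measured in $L^2$.

*Moments.* Under uniform spins, $\mathbb Ee^{u\cdot m}\le e^{|u|^2/2}$. Integrating over a Gaussian $u$ gives $\mathbb Ee^{c|m|^2/2}\le(1-c)^{-B/2}$ for $0\le c<1$. Since $J\prec I$, the weight $e^{m^\top Jm/2}$ is bounded in $L^{1+\epsilon}$ for some $\epsilon>0$. By Jensen's inequality its mean is at least $e^{\operatorname{tr}J/2}$.

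The Hölder and Khintchine inequalities now bound each moment of $s^{-1/2}\sum_{p\in S}\sigma_{\mu,p}$ under the tilted law, uniformly in $s$ and in the subset $S$. The central limit theorem and uniform integrability give

$$
\mathbb E\,mm^\top\to(I-J)^{-1}=\Sigma .
$$

Using $|\tanh z-z|\le z^2$, we also obtain

$$
\mathbb E[\sigma_{\mu,p}\mid\text{other spins}]=\tanh\Big(\frac{(Jm)_\mu}{\sqrt s}-\frac{J_{\mu\mu}\sigma_{\mu,p}}{s}\Big)=\frac{(Jm)_\mu}{\sqrt s}+O(1/s).\tag{9}
$$

*Minimal U-turns.* All seeds remain recoverable when one token is masked. Masking a code bit therefore changes nothing, and masking a stored spin resamples it from its conditional law. Summing (9) over a block gives

$$
\mathcal Lm=m-Jm+o(1)=\Sigma^{-1}m+o(1).\tag{10}
$$

*U-turns at level $j$.* Let $\hat m=\mathbb E[m\mid y_{\theta_j}]$, and let $m^{\rm r}$ be the contribution of the readable spins to $m$. Let $\hat D$ be the diagonal matrix whose entries are the fractions of unreadable spins in each block.

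Fix a good mask. Condition (9) on the readable spins and sum over the unreadable ones. This gives

$$
\hat m=m^{\rm r}+\hat DJ\hat m+O(s^{-1/2}).
$$

In probability, $\hat D\to D=I-(1-\rho_j)\Pi_j$. Bad masks contribute $o(1)$, because the second moments of $\hat m$ and $m^{\rm r}$ given the mask are uniformly bounded. Hence $(I-DJ)\hat m=m^{\rm r}+o(1)$.

Next, $\mathbb E[m^{\rm r}\mid x]=(I-D)m$. We also have $I-D=D\Pi_j/\theta_j$ and $I-DJ=D(\Sigma^{-1}+\Pi_j/\theta_j)$. Taking expectations given $x$ therefore yields

$$
U_{\theta_j}m=(\theta_jI+\Sigma\Pi_j)^{-1}\Sigma\Pi_j\,m+o(1).\tag{11}
$$

*The limit $\delta\to0$.* Let $Z^0=A_0^{-1}W^\top m$. Then $WZ^0$ is the orthogonal projection of $m$ onto the range of $W$, so

$$
\mathbb E|m-WZ^0|^2\to\delta(B-N).
$$

Thus $m-WZ$ and $Z-Z^0$ both vanish in the iterated limit. Also $\mathbb EZZ^\top\to I+\delta A_q^{-1}$, which tends to $I$.

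As $\delta\to0$, the matrix in (11) tends to $(\theta_jI+WW^\top\Pi_j)^{-1}WW^\top\Pi_j$. The inverse exists because $WW^\top\Pi_j$ has nonnegative spectrum. By (8), this limit maps $W$ to $WM_j$. So $U_{\theta_j}m-WM_jZ\to0$, and restricting to group $q$ gives $U_{\theta_j}Z-M_jZ\to0$.

Finally, $W^\top\Sigma=(A_0+\delta I)W^\top$, so (10) gives $\mathcal LZ^0=(A_0+\delta I)^{-1}Z^0+o(1)$. By Duhamel's formula,

$$
e^{-t\mathcal L}Z^0=e^{-t(A_0+\delta I)^{-1}}Z^0+o(1).
$$

Since $e^{-t\mathcal L}$ is a contraction, we may replace $Z^0$ by $Z$ as $\delta\to0$. A diagonal sequence completes the proof. $\square$

**Results for an urn.** Consider $d\ge3$ exchangeable signs drawn from a Pólya urn with parameter $\nu>0$. Given any $v$ tokens with sum $S_v$, another token has mean $S_v/(v+\nu)$. Put $\chi=1+d/\nu$ and $S=\sum_ix_i$.

Take $F=S^2-\mathbb ES^2$ as a collective feature and $G=x_1-x_2$ as a token-level feature. App. C shows that $S$, $F$ and $G$ are exact eigenfunctions of every $k$-mask chain, and that

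$$
\tau_k=1+\chi\,\frac{d-k}{k}\qquad\text{for all }1\le k<d.
$$

So the first inequality of Theorem 1(3) is an equality for these data. Minimal U-turns mix to total variation $\varepsilon$ from any starting point within $\lceil\chi d\log(d/\varepsilon)\rceil$ steps.

Let $d\to\infty$ at fixed $\chi>2$. Under minimal U-turns, $F$ relaxes more slowly than $G$, by a factor tending to $\chi/2$. At masking fraction $\rho$,

$$
\frac{C_F(n,\theta)}{\|F\|^2}\to\Big(\frac{\chi}{\chi+\theta}\Big)^{2n},\qquad\frac{C_G(n,\theta)}{\|G\|^2}\to\Big(\frac1{1+\theta}\Big)^{n}.
$$

The order inverts at $\theta=\chi^2-2\chi$, that is, at

$$
\rho_{\rm inv}=1-\frac1{(\chi-1)^2}.
$$

The choice $\chi=1+\sqrt5\approx3.24$ gives $\rho_{\rm inv}=0.8$, the value reported for text in [1].

For comparison, suppose that a feature with $\Lambda_F=0$ is still as slow at $\rho=0.8$ as some function of one token. The latter has linear content at least $1$ after normalization, so (6) at $\theta=4$ forces $\chi\ge2$. The slowdown relative to independent tokens that this inversion alone certifies therefore lies between $2$ and $3.24$, where slowdown is measured by the constant in Corollary 2.

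This does not show that natural language mixes rapidly, and the slow curves measured directly in [1] are separate evidence. It shows that the location of the inversion cannot by itself establish non-ergodicity.

## 5 U-turn chain on images

By an image we mean any vector of real pixel values. We prove Proposition 3 for Gaussian noise and then show that Corollary 2 is optimal.

**Setup.** Form $W$ from $W_1,\dots,W_q$ as before, so that (8) holds for $j\ge1$. Draw $Z\sim\mathcal N(0,I_N)$ and put $m=WZ$.

Each coordinate of $m$ in group $q$ is stored as one pixel, which makes $Z$ a linear function of the image. A coordinate $\mu$ in group $i<q$ is stored in a patch of $s$ pixels. One pixel of the patch, at an independent uniform position, has value $h_\mu+m_\mu$, and the others are zero. Here

$$
h_\mu=\sqrt{2\vartheta_i\log s},\qquad\theta_i<\vartheta_i<\theta_{i+1}.
$$

The bright pixel can be located when $\theta<\vartheta_i$. When $\theta>\vartheta_i$, the noisy patch is nearly indistinguishable from pure noise.

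**Proof of Proposition 3 for Gaussian noise.** Fix $j$, write $\theta=\theta_j$ and $\lambda=\sqrt{2\log s}$, and let $s\to\infty$. Call the groups $i\ge j$ *open* and the others *closed*. Let $y^{\rm o}$ be the open part of $y=y_\theta$.

*Open groups.* Put $v_\mu=m_\mu+\sqrt\theta\,\xi_\mu$, where $\xi_\mu$ is the standardized noise on the pixel that carries $m_\mu$. Gaussian regression and (8) give

$$
\tilde Z:=\mathbb E[Z\mid y^{\rm o},\text{positions}]=(A_j+\theta I)^{-1}W^\top\Pi_j\,v,\qquad\mathbb E[\tilde Z\mid x]=M_jZ .
$$

In an open patch, let $\xi_{\max}$ be the largest standardized noise among the other pixels. The largest observed value in the patch, minus $h_\mu$, differs from $v_\mu$ by

$$
\big(\sqrt\theta\,\xi_{\max}-h_\mu-v_\mu\big)_+ .
$$

This tends to zero in $L^2$. Indeed, $h_\mu-\sqrt\theta\lambda\to\infty$, and $\mathbb P(\xi_{\max}>\lambda+u)\le e^{-u^2/2}$ for $u\ge0$. So $\tilde Z$ is within $o(1)$ of a function of $y^{\rm o}$. It follows that

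$$
\mathbb E[Z\mid y^{\rm o}]=\mathbb E[\tilde Z\mid y^{\rm o}]=\tilde Z+o(1).
$$

*Closed groups.* Fix $Z$. The likelihood ratio of a closed patch with respect to pure noise is

$$
\frac1s\sum_{p=1}^se^{\gamma\xi_p-\gamma^2/2},\qquad\gamma=\frac{h_\mu+m_\mu}{\sqrt\theta},
$$

where the $\xi_p$ are the standardized pixel values. For large $s$ we have $\gamma>0$, and $\lambda-\gamma\to\infty$.

Keep only the terms with $\xi_p\le\lambda$. Under pure noise, their normalized sum has mean $\Phi(\lambda-\gamma)\to1$, where $\Phi$ is the normal distribution function. Its variance is at most

$$
s^{-1}e^{\gamma\lambda-\gamma^2/2}=e^{-(\lambda-\gamma)^2/2}\to0 .
$$

The discarded terms have total mean $o(1)$. Hence the likelihood ratio tends to $1$ in $L^1$.

The patches are independent given $Z$. By dominated convergence, we can couple $y$ with an image $y'$ so that $\mathbb P(y\ne y')\to0$. Here $y'$ has the same open part as $y$, and its closed patches are independent pure noise.

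*Combining the two.* Let $f_R(y)$ be the projection of $\mathbb E[Z\mid y]$ onto the ball of radius $R$. Then

$$
\mathbb E\big|Z-\mathbb E[Z\mid y^{\rm o}]\big|^2\le\mathbb E|Z-f_R(y')|^2\le\mathbb E|Z-f_R(y)|^2+\mathbb E\big[(|Z|+R)^2;\,y\ne y'\big].
$$

By Jensen's inequality, $\|f_R(y)-\mathbb E[Z\mid y]\|_2\le\|(|Z|-R)_+\|_2$. Let $s\to\infty$ and then $R\to\infty$. The mean squared errors given $y$ and given $y^{\rm o}$ differ by $o(1)$.

By Pythagoras, $\mathbb E[Z\mid y]=\mathbb E[Z\mid y^{\rm o}]+o(1)=\tilde Z+o(1)$. Taking expectations given $x$ yields $U_\theta Z=M_jZ+o(1)$. $\square$

**Results on optimality.** For $x\sim\mathcal N(0,\chi)$, the normalized feature proportional to $x^2-\chi$ has $\Lambda_F=0$ and $a_F(\theta)=\chi^2/(2\chi+\theta)$. It attains equality in Theorem 3 for every pair of magnitudes.

The constants in Corollary 2 are approached by a thickened sphere. Let $x=(\sqrt d+\zeta)u$, where $u$ is uniform on the unit sphere and $\zeta$ is an independent standard Gaussian conditioned on $|\zeta|\le d^{1/4}$. The Poincaré constants of $\zeta$ and $u$ are at most $1$ and $1/(d-1)$. Tensorization in polar coordinates gives

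$$
C_P\le\max\Big\{1,\frac{(\sqrt d+d^{1/4})^2}{d-1}\Big\}\to1 .
$$

The feature $F=\zeta/\|\zeta\|_2$ has $\Lambda_F=0$. For the test function $g(y)=|y|^2/(2\sqrt d)$,

$$
\langle F,K_\theta g\rangle=\|\zeta\|_2\to1,\qquad Q_\theta(g)=\frac{\mathbb E|x|^2}{d}+\frac\theta2\to1+\frac\theta2 .
$$

Optimizing (2) over multiples of $g$ gives $\liminf a_F(\theta)\ge2/(2+\theta)$. This matches (6) with $\chi=1$, and rescaling gives every $\chi$.

Now append an independent Gaussian pixel of variance $\Delta\in(0,\chi]$. Its normalized value $G$ has $a_G=\Lambda_G=\Delta$ at all magnitudes. At any $\theta$ below the threshold in (7), we then have $a_F>a_G$ for large $d$. The threshold cannot be lowered.

## 6 Conclusion

For exact denoisers in equilibrium, the relaxation diagrams of U-turn chains obey one universal law: at a fixed noise budget, correlations do not increase with the magnitude. On finite grids, and up to closure, nothing else constrains them, under either masking or Gaussian noise. When small U-turns mix rapidly, a second law orders features at large noise by their linear content. Faster relaxation at larger noise, and an inversion between nonlinear and linear features, can thus arise without hierarchical structure or broken ergodicity.

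**Future directions.** The two laws suggest plotting $a_F(\theta)$ against $\theta$. A significant increase would show that the denoiser is inexact or that the chain is out of equilibrium. A plateau above $\Lambda_F$ would, by Theorem 3, reveal a much slower mode, possibly one that appears only after a token is pinned. It would also be useful to characterize the possible curves $a_*(\theta)$, and to find an entropy version of Theorem 1.

**Limitations.** Our laws concern second moments in equilibrium. They do not describe the errors of trained denoisers or compare worst-case mixing times. Theorem 2 concerns chosen features, and the dimension of its constructions is not bounded as the error tends to zero. The seeds in the token construction are frozen under minimal U-turns, so the theorem does not prescribe the spectral gap of the whole chain. For masking, Theorem 3 assumes a bound for pinned laws, and we have not shown that the constant in (7) is optimal.

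## Appendix A. Proposition 2 for a fixed number of masks

It suffices to compare $k$ masks with $k+1$ masks. Given $x$, the test function is a function $u$ on the $(k+1)$-subsets of $\{1,\dots,d\}$. For $|S|=k$, define $(D_ku)(S)=\sum_{S'\supset S}u(S')$. The transported function is $D_ku/(d-k)$.

Counting common supersets and common subsets gives

$$
D_kD_k^\top=D_{k-1}^\top D_{k-1}+(d-2k)I .
$$

These operators preserve functions with zero sum. On such functions $D_0=0$, so induction gives $\|D_k\|^2=k(d-k-1)$ in the counting norm. Passing to uniform measures,

$$
\operatorname{Var}\Big(\frac{D_ku}{d-k}\Big)\le\frac{k(d-k-1)}{(d-k)^2}\,\frac{\binom d{k+1}}{\binom dk}\operatorname{Var}(u)=\frac{k/(d-k)}{(k+1)/(d-k-1)}\operatorname{Var}(u).
$$

The last factor is $\theta/\theta'$. Averaging over $x$ proves the claim. $\square$

## Appendix B. Steered chains

Condition on the masked sequence $y$, and let $z_y=\mathbb E_P[e^{-H}\mid y]$. Under $P_H$, the conditional probability of starting at $x$, proposing $x'$ and accepting it is

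$$
P_H(x\mid y)\,P_H(x'\mid y)\;z_y\min\big(e^{H(x)},e^{H(x')}\big).
$$

Any two completions of $y$ differ in at most $k$ tokens, so $z_y\min(e^{H(x)},e^{H(x')})\ge e^{-\beta k}$. The conditional Dirichlet form of a function $F$ is therefore at least $e^{-\beta k}\operatorname{Var}_{P_H}(F\mid y)$.

The kernel $\min(u,u')$ is positive semidefinite for $u,u'\ge0$, and rejections add a nonnegative diagonal. The conditional Dirichlet form is therefore also at most $\operatorname{Var}_{P_H}(F\mid y)$.

Let $\tilde\tau_k$ be the relaxation time of the exact $k$-mask chain for $P_H$. Averaging over $y$ gives $\tilde\tau_k\le\tau_k^H\le e^{\beta k}\tilde\tau_k$. Theorem 1, applied to $P_H$, now yields

$$
k'\tau_{k'}^H\le e^{\beta k'}k'\tilde\tau_{k'}\le e^{\beta k'}k\tilde\tau_k\le e^{\beta k'}k\tau_k^H.\qquad\square
$$

## Appendix C. The urn

**Eigenfunctions.** Let $v=d-k$ tokens be visible, with sum $S_v$. Revealing one more token gives

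$$
\mathbb E[S_{v+1}\mid S_v]=\frac{v+\nu+1}{v+\nu}S_v,\qquad\mathbb E[S_{v+1}^2\mid S_v]=\frac{v+\nu+2}{v+\nu}S_v^2+1 .
$$

Sampling without replacement gives

$$
\mathbb E[S_v\mid x]=\frac vdS,\qquad\mathbb E[S_v^2\mid x]=\frac{v(v-1)}{d(d-1)}S^2+\text{const}.
$$

Composing these identities shows that $S$ and $F=S^2-\mathbb ES^2$ are eigenfunctions, with eigenvalues

$$
\lambda_S=\frac vd\,\frac{d+\nu}{v+\nu}=\frac{\chi}{\chi+\theta},\qquad\lambda_F=\lambda_S\,\frac{v-1}{d-1}\,\frac{d+\nu+1}{v+\nu+1}.
$$

For $G=x_1-x_2$, both tokens are visible with probability $v(v-1)/(d(d-1))$. If neither is visible, the posterior mean of $G$ is zero. Each case with exactly one visible has probability $vk/(d(d-1))$, and the contributions of the other tokens cancel between these two cases. Hence $G$ is an eigenfunction, with

$$
\lambda_G=\frac vd\Big(1-\frac{k}{(d-1)(v+\nu)}\Big).
$$

At fixed $\chi$ and $k=1$, these formulas give $1-\lambda_F=2/(\chi d)+O(d^{-2})$ and $1-\lambda_G=1/d+O(d^{-2})$. When $k/d\to\rho$, they give the limits in Section 4. Independent masking averages the eigenvalues over a binomial $k$, so it has the same limits.

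**Mixing.** Couple minimal U-turns from two sequences that differ in one token. Updating that token removes the difference. Updating any other token creates a new difference with probability $1/(d-1+\nu)$. The expected Hamming distance after one step is therefore

$$
1-\frac1d+\frac{d-1}{d(d-1+\nu)}=1-\frac1{1+\chi(d-1)} .
$$

By path coupling, a contraction factor $1-c$ for neighboring pairs gives a spectral gap of at least $c$, and a total variation distance of at most $d(1-c)^n$ after $n$ steps [16, Thms. 13.1 and 14.6]. Thus $\tau_1\le1+\chi(d-1)\le\chi d$, and the stated mixing bound follows. The same coupling applies to every pinned law.

Consequently $a_*\le\chi$ at $k=1$, and by Theorem 1 at every $k$. The eigenfunction $S$ attains this value, which proves $\tau_k=1+\chi(d-k)/k$. $\square$
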